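\documentclass{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,geometry,hyperref}

\DeclareMathOperator{\trace}{tr}
\DeclareMathOperator{\tw}{tw}
\DeclareMathOperator{\len}{len}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\O}{\mathcal{O}}
\newcommand{\Ot}{\widetilde{\mathcal{O}}}
\newcommand{\graph}{\mathcal{G}}
\newcommand{\class}{\mathcal{C}}
\renewcommand{\vec}[1]{\boldsymbol{#1}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Separators determine the cost of probing]{Separators determine the cost of probing for the trace of functions of sparse matrices}
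\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Probing methods approximate the trace of a matrix function $f(A)$ with the accuracy of a polynomial of degree $d$. They need $\O(d^D)$ vectors on a $D$-dimensional lattice, but exponentially many in $d$ on a binary tree, and are therefore used for graphs with slowly growing neighborhoods. We show that this restriction can be removed. If every subgraph with $N$ nodes of the graph of $A\in\R^{n\times n}$ has a balanced separator of size $\O(N^{1-1/D})$, then a new deterministic probing method with $\O((d\log^3 n)^D)$ vectors gives the trace, and any desired entry, of every polynomial of degree $d$ in $A$ exactly. No assumption on node degrees, signs or symmetry is needed, and the vectors are constructed in time nearly linear in $n$. For symmetric $A$ and analytic $f$, accuracy $\varepsilon$ then costs $n\log^{\O(D)}(n/\varepsilon)$ operations. We also prove a converse. Under a nonuniform version of the triangle detection conjecture, a subgraph-closed class of graphs admits a trace algorithm of cost $n^{1+o(1)}d^{\O(1)}$ if and only if it has such separators for some finite $D$, and the best exponent of $d$ grows linearly with $D$.
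\end{abstract}

\maketitle

\section{Introduction}
For a large sparse matrix $A\in\R^{n\times n}$ and a function $f$, the number
\begin{equation}\label{eq:trace}
\trace(f(A))=\sum_{i=1}^n [f(A)]_{ii}
\end{equation}
represents log-determinants in statistics, entropies and centrality indices of networks, and observables in lattice field theory. Two families of methods approximate \eqref{eq:trace} without forming $f(A)$. Stochastic estimators \cite{Hutchinson,HutchPP} apply to any sparsity pattern, but converge only algebraically unless $f(A)$ is close to a matrix of low rank. Probing methods \cite{FSS,TangSaad} use a distance-$d$ coloring of the graph of $A$ and converge in $d$ as fast as polynomial approximations of $f$.

Frommer, Rinelli and Schweitzer \cite{FRS} analyzed the combination of the two families, which had been used in, e.g., \cite{Aune}. They gave conditions under which random signs in the probing vectors reduce the growth of the error from $n$ to $\sqrt n$. They also observed that the coloring often dominates the cost, and they proposed to look for constructions adapted to the structure of the graph. Behind this lies a more basic question: \emph{for which graphs can the accuracy of degree $d$ be reached at a cost that is nearly linear in $n$ and polynomial in $d$?} Distance-$d$ colorings achieve this only if neighborhoods grow polynomially with their radius. This condition fails for trees, for many planar networks and graded meshes, and in the presence of a single node of very large degree.

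In this work we show that the answer is governed by separators. Suppose that all subgraphs with $N$ nodes have balanced separators of size $\O(N^{1-1/D})$, as a $D$-dimensional lattice does. Theorem~\ref{thm:main} gives a probing method which is exact for degree $d$ and uses
\[
\O\big((d\log^3 n)^D\big)
\]
vectors. This is the same power of $d$ as in the $(d+1)^D$ vectors used for the lattice itself. Each vector is multiplied $2d$ times by $A$ or $A^T$, with diagonal scalings between the products. The method also gives every individual entry of the polynomial, which may be a completely dense matrix. Theorem~\ref{thm:dichotomy} shows, under a conjecture on triangle detection, that no algorithm of any kind has comparable cost on a subgraph-closed class without such separators. To our knowledge, neither result was known.

The method has two ingredients. After a small fraction of the nodes is deleted, the remaining matrix can be probed exactly with few colors, provided that each color is removed once it has been used. The effect of the deletion is then undone exactly by an interpolation formula. Deleting few nodes to simplify a graph is an idea of Baker \cite{Baker}, which Dvo\v{r}\'ak \cite{Dvorak} extended to graphs with small separators. We need a version with the sharp exponent and a nearly linear running time, and we derive it from a reweighting scheme of Bonnet, Korhonen, Le, Li and Masa\v{r}\'ik \cite{BKLLM}.

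\subsection{Outline}
Section~\ref{sec:review} reviews probing and separators. Section~\ref{sec:method} describes the new method, proves that it is exact, bounds the number of vectors, and draws the consequences for general functions. Section~\ref{sec:lower} proves the converse. Section~\ref{sec:other} compares the results with other techniques, and Section~\ref{sec:conclusions} concludes.

\subsection{Notation}
The graph $\graph(A)=(V,E)$ has the nodes $V=\{1,\dots,n\}$ and an undirected edge between $i\ne j$ if $[A]_{ij}\neq0$ or $[A]_{ji}\ne0$. We assume $n\ge2$ and put $\lambda=\lceil\log_2 n\rceil$. The principal submatrix of $M$ with index set $U$ is $[M]_U$. The subgraph of $G$ induced by $U$ is $G[U]$, and $G-X=G[V\setminus X]$. For a graph $H$, we write $|H|$ for its number of nodes plus edges. For a function $g$ on the nodes, $g(S)=\sum_{v\in S}g(v)$. Costs count arithmetic operations and comparisons, except in Section~\ref{sec:lower}, where the lengths of the numbers are taken into account.

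\section{Review of basic methods}\label{sec:review}

\subsection{Probing methods}
Let $C_1,\dots,C_m$ be a partition of $V$ into colors, and let $\vec v_\ell=\sum_{i\in C_\ell}\vec e_i$. Deterministic probing returns $\sum_\ell\vec v_\ell^Tf(A)\vec v_\ell$. This is exact for polynomials of degree $d$ if distinct nodes of the same color have distance greater than $d$; see \cite{FSS}. Stochastic probing gives the nonzero entries of $\vec v_\ell$ independent random signs and averages over $N_\ell$ samples. For symmetric $A$ it is unbiased, and by \cite[Section~3.2]{FRS} its variance is
\begin{equation}\label{eq:variance}
\sum_{\ell}\frac{2}{N_\ell}\sum_{\substack{i,j\in C_\ell\\ i\ne j}}[f(A)]_{ij}^2 .
\end{equation}
When neighborhoods grow quickly, no choice of colors and sample sizes gives fast convergence. The shifted inverse used in the experiments of \cite{FRS} provides an example.

\begin{proposition}\label{prop:tree}
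Let $L$ be the Laplacian of a complete binary tree with $n$ nodes. Every stochastic probing estimator of $\trace((L+2I)^{-1})$ with $m\le n/4$ vectors in total has variance $\Omega(nm^{-12})$.
\end{proposition}

\begin{proof}
Write $L+2I=5I-P$. The matrix $P$ has row sums $3$ and is entrywise at least the adjacency matrix. The Neumann series thus gives $[(L+2I)^{-1}]_{ij}\ge5^{-\dist(i,j)-1}$. Choose $k$ with $m<2^k\le2m$. The leaves form at least $n/(4m)$ disjoint groups of size $2^k$ and diameter $2k$, and each group contains two leaves of the same color. Such a pair contributes at least $m^{-1}5^{-4k-2}\ge m^{-1}(2m)^{-10}/25$ to \eqref{eq:variance}.
\end{proof}

\subsection{Separators and treewidth}
A \emph{balanced separator} of a graph with $N$ nodes is a set whose removal leaves components with at most $2N/3$ nodes. A \emph{tree decomposition} assigns sets of nodes, called bags, to the vertices of a tree, such that every edge lies in a bag and the bags containing any given node form a nonempty subtree. The \emph{treewidth} $\tw(G)$ is the minimum over these decompositions of the largest bag size minus one.

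\begin{definition}
Let $c\ge1$ and $D>1$ be real. A graph is \emph{$(c,D)$-separable} if each of its subgraphs $H$ satisfies $\tw(H)\le c\,|V(H)|^{1-1/D}$.
\end{definition}

Up to the value of $c$, this says that all subgraphs with $N$ nodes have balanced separators of size at most $cN^{1-1/D}$. Indeed, treewidth $t$ gives a separator of size $t+1$, and recursive separation gives a tree decomposition. Classes of such graphs are said to have \emph{strongly sublinear separators} \cite{Dvorak}. Their members have $\O(n)$ edges \cite{LRT}. Planar graphs and all graphs excluding a fixed minor are examples with $D=2$ \cite{AST}. Nearest neighbor graphs and well-shaped meshes in $\R^D$, however strongly graded, are further examples \cite{MTTV1,MTTV2}. In statements about $(c,D)$-separable graphs, implied constants may depend on $c$ and $D$.

\section{Probing with covers}\label{sec:method}

\subsection{Description of the method}
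We replace the distance-$d$ coloring by several colorings of another kind. The first of the following two notions is classical, and the least possible number of colors in it is the treedepth \cite{Sparsity}.

\begin{definition}
A \emph{ranking} of a graph $H$ is a partition of its nodes into colors $C_1,\dots,C_t$ such that, for every $\ell$ and $U_\ell=C_\ell\cup\dots\cup C_t$, each component of $H[U_\ell]$ contains at most one node of $C_\ell$.
\end{definition}

\begin{definition}
Let $s\ge1$ be an integer. An \emph{$s$-cover} of $G=(V,E)$ consists of sets $X_1,\dots,X_K\subseteq V$, an integer $h\ge1$ and a ranking of each graph $G-X_j$, such that every node belongs to at most $h$ of the sets and $K>sh$. Its \emph{size} $m$ is the total number of colors in the $K$ rankings.
\end{definition}

Let a $(d+1)$-cover of $G=\graph(A)$ be given. Denote by $C_{j\ell}$ and $U_{j\ell}$ the sets belonging to the $j$th ranking. Define weights $\omega_j$ and diagonal matrices $Y_j$ by
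\begin{equation}\label{eq:weights}
\omega_j=(-1)^{j-1}\binom Kj,\qquad [Y_j]_{vv}=\prod_{i:\,v\in X_i}\Big(1-\frac ji\Big),\qquad j=1,\dots,K.
\end{equation}
There is one probing vector $\vec v_{j\ell}=\sum_{w\in C_{j\ell}}\vec e_w$ for each of the $m$ colors, and we regard it as indexed by $U_{j\ell}$. With $B_{j\ell}=[Y_jA]_{U_{j\ell}}$ and an indeterminate $z$, the method computes the coefficients of
\begin{equation}\label{eq:krylov}
\vec x_{j\ell}=\sum_{k=0}^d z^kB_{j\ell}^k\vec v_{j\ell},\qquad
\widetilde{\vec x}_{j\ell}=\sum_{k=0}^d z^k(B_{j\ell}^T)^k\vec v_{j\ell}.
\end{equation}
A product with $B_{j\ell}$ is a product with $A$ followed by a diagonal scaling, so \eqref{eq:krylov} takes $2d$ products with $A$ or $A^T$.

For nodes $u,v$, let $J(u,v)$ be the set of pairs $(j,\ell)$ for which some component of $G[U_{j\ell}]$ contains $u$, $v$ and a node of $C_{j\ell}$. This last node is unique, and we call it $w_{j\ell}(u)$.

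\begin{theorem}\label{thm:exact}
For all $u,v\in V$ and $0\le k\le d$, the entry $[A^k]_{uv}$ is the coefficient of $z^k$ in the power series
\begin{equation}\label{eq:formula}
\sum_{(j,\ell)\in J(u,v)}\omega_j\,[Y_j]_{vv}\,
\frac{[\vec x_{j\ell}]_u\,[\widetilde{\vec x}_{j\ell}]_v}{[\vec x_{j\ell}]_{w_{j\ell}(u)}} .
\end{equation}
\end{theorem}

Every denominator in \eqref{eq:formula} has constant term $1$, so the method cannot break down.

\subsection{Exactness of the method}
The proof of Theorem~\ref{thm:exact} rests on two lemmas, which we state in the generality needed in Section~\ref{subsec:stable}. The first one undoes the deletions. It uses interpolation along a curve through the given input, a device familiar from self-reductions in complexity theory \cite{BeaverFeigenbaum}. Here the curve is chosen so that at the $j$th interpolation point all nodes of $X_j$ disappear.

\begin{lemma}\label{lem:interpolation}
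Let every node belong to at most $h$ of the sets $X_1,\dots,X_K$. Let $\zeta_1,\dots,\zeta_K$ be distinct nonzero complex numbers, and let $\omega_j$ be the weights with $P(0)=\sum_j\omega_jP(\zeta_j)$ for all polynomials $P$ of degree less than $K$. Let $\varphi$ be a polynomial of degree $\rho$ with $\varphi(0)=1$ and $\varphi(1)=0$, and define diagonal matrices by
\[
[Y(\zeta)]_{vv}=\prod_{i:\,v\in X_i}\varphi(\zeta/\zeta_i),\qquad Y_j=Y(\zeta_j).
\]
Then $[Y_j]_{vv}=0$ for $v\in X_j$. If $K>\rho h(d+1)$, then
\begin{equation}\label{eq:interpolation}
A^k=\sum_{j=1}^K\omega_j(Y_jA)^k=\sum_{j=1}^K\omega_j(Y_jA)^kY_j,\qquad 0\le k\le d .
\end{equation}
\end{lemma}

\begin{proof}
For $v\in X_j$, the product defining $[Y_j]_{vv}$ contains the factor $\varphi(1)$. The entries of $(Y(\zeta)A)^k$ and of $(Y(\zeta)A)^kY(\zeta)$ are polynomials in $\zeta$ of degree at most $\rho h(k+1)<K$. Since $Y(0)=I$, both matrices equal $A^k$ at $\zeta=0$.
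\end{proof}

The second lemma is the usual Schur complement recursion, arranged so that one vector treats all nodes of a color.

\begin{lemma}\label{lem:ranking}
Let $C_1,\dots,C_t$ be a ranking of $H$. Let $M$ be a matrix over a commutative ring, indexed by $V(H)$, whose off-diagonal nonzeros lie on edges of $H$ and whose principal minors are invertible. Put $\vec v_\ell=\sum_{w\in C_\ell}\vec e_w$, $\vec x_\ell=[M]_{U_\ell}^{-1}\vec v_\ell$ and $\widetilde{\vec x}_\ell=[M]_{U_\ell}^{-T}\vec v_\ell$. Then
\begin{equation}\label{eq:ranking}
[M^{-1}]_{uv}=\sum_{(\ell,w)}\frac{[\vec x_\ell]_u[\widetilde{\vec x}_\ell]_v}{[\vec x_\ell]_w},
\qquad
\det(M)^{-1}=\prod_{\ell=1}^t\prod_{w\in C_\ell}[\vec x_\ell]_w,
\end{equation}
where the sum runs over all $\ell$ and $w\in C_\ell$ such that $u,v,w$ lie in one component of $H[U_\ell]$.
\end{lemma}

\begin{proof}
The matrix $[M]_{U_\ell}$ is block diagonal, with one block per component of $H[U_\ell]$. A block without a node of $C_\ell$ reappears unchanged in $[M]_{U_{\ell+1}}$. Any other block $W$ contains exactly one $w\in C_\ell$, and it is replaced by the matrix $W'$ obtained by deleting row and column $w$. The restrictions of $\vec x_\ell$ and $\widetilde{\vec x}_\ell$ to this block are $\vec x=W^{-1}\vec e_w$ and $\widetilde{\vec x}=W^{-T}\vec e_w$. Cramer's rule gives
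\[
[\vec x]_w=[\widetilde{\vec x}]_w=\det(W')/\det(W),
\]
which is invertible. Row and column $w$ of $Z=W^{-1}-\vec x\widetilde{\vec x}^T/[\vec x]_w$ vanish, and $WZ=I-\vec e_w\widetilde{\vec x}^T/[\vec x]_w$ agrees with $I$ outside row $w$. Hence $Z$ is $(W')^{-1}$ padded with zeros. Both identities in \eqref{eq:ranking} follow by telescoping over $\ell$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
The quantities \eqref{eq:weights} are those of Lemma~\ref{lem:interpolation} for $\zeta_j=j$ and $\varphi(\zeta)=1-\zeta$. Put $B_j=[Y_jA]_{V\setminus X_j}$. As $Y_j$ vanishes on $X_j$, the $(u,v)$ entry of $(Y_jA)^kY_j$ equals $[B_j^k]_{uv}[Y_j]_{vv}$ if $u,v\notin X_j$, and it is zero otherwise. Apply Lemma~\ref{lem:ranking} to $M=I-zB_j$ over the ring $\R[z]/(z^{d+1})$. All principal minors have constant term $1$, we have $M^{-1}=\sum_{k\le d}z^kB_j^k$, and the vectors in the lemma are those in \eqref{eq:krylov}. Inserting \eqref{eq:ranking} into the last expression in \eqref{eq:interpolation} gives \eqref{eq:formula}.
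\end{proof}

\subsection{A priori bounds for the number of probing vectors}
We now construct small covers. We start with the region growing technique of Leighton and Rao \cite{LeightonRao}, in a form with lengths on the nodes. The length of a path is then the sum of the lengths of all its nodes.

\begin{lemma}\label{lem:growing}
Let $H$ have $N\le n$ nodes, with costs $g(v)>0$ and integer lengths $\len(v)\ge1$. Let $r\ge2\lambda$ be an integer and put $\Gamma=\sum_vg(v)\len(v)$. In $\O(r|H|)$ operations one can find a set $S$ with $g(S)\le4\lambda\Gamma/r$, together with a rooted spanning tree of each component of $H-S$ in which all paths from the root have length at most $r$.
\end{lemma}

\begin{proof}
Choose a root in the part of $H$ that has not yet been removed, and let $\dist(v)$ be the least length of a path from the root to $v$ within this part. For $i\ge0$ define
\[
I_i=\{v:\dist(v)\le i\},\quad S_i=\{v:\dist(v)-\len(v)\le i<\dist(v)\},\quad
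\Gamma_i=\frac\Gamma N+\sum_{k<i}g(S_k).
\]
The set $S_i$ contains all remaining neighbors of $I_i$ outside $I_i$. A node $v$ lies in at most $\len(v)$ of the sets $S_k$, so $\Gamma_i\le(N+1)\Gamma/N$.

Put $\eta=2\lambda/r\le1$. There is an $i<r$ with $g(S_i)\le\eta\Gamma_i$, since otherwise
\[
\Gamma_r>(1+\eta)^r\,\Gamma/N\ge4^\lambda\,\Gamma/N\ge(N+1)\Gamma/N.
\]
Take the first such $i$, add $S_i$ to $S$, remove $I_i\cup S_i$, and repeat. The removed set contains the root and all $S_k$ with $k\le i$. There are thus at most $N$ steps, and the selected values $\Gamma_i$ sum to at most $2\Gamma$. This gives $g(S)\le2\eta\Gamma$.

The components of $H-S$ are the nonempty selected sets $I_i$, and we take their shortest path trees. A search with $r$ buckets that stops at $i$ scans only the edges at $I_i$, and every node it discovers is removed. This gives the operation count.
\end{proof}

The next lemma produces a balanced separator that is cheap apart from a few exceptional nodes. The center of a star shows that exceptions must be allowed. A statement of this type, with weaker bounds, is \cite[Theorem~5]{Dvorak}. Our proof reweights nodes by subtree sizes as in \cite{BKLLM}. It then samples paths along the edges of a cubic graph of large treewidth, an argument that also appears in \cite{BonnetChang}. We use the fact that there is an absolute constant $c_0\in(0,1]$ such that, for every even $R\ge4$, some cubic graph with $R$ nodes has treewidth at least $c_0R$. Cubic expanders have this property; see \cite{GroheMarx}.

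\begin{lemma}\label{lem:separator}
Let $H$ be $(c,D)$-separable with $N\le n$ nodes and costs $g(v)>0$. Let $r\ge2\lambda$ be an integer and put
\[
k_0=(186c/c_0)^D(6r\lambda)^{D-1}.
\]
Without knowing $c$ or $D$, one can find in $\O(k_0\lambda r|H|)$ operations a balanced separator of $H$ which is a disjoint union $X\cup Z$ with
\[
g(X)\le\frac{8\lambda}{r}\,g(V(H)),\qquad |Z|\le16\lambda k_0 .
\]
\end{lemma}

\begin{proof}
We describe a procedure with an integer parameter $k\ge2$. Put $\theta=g(V(H))/(rk)$ and $g'(v)=\min\{g(v),\theta\}$. Each node has a load $b(v)$, which is initially zero. There are at most $R=2k\lambda$ rounds. In round $i$, set
\[
\psi(v)=2^{\lfloor b(v)\rfloor},\qquad \Psi=\psi(V(H)),\qquad \len(v)=\lceil rk\,\psi(v)/\Psi\rceil .
\]
Then $\sum_vg'(v)\len(v)\le g(V(H))+\theta rk=2g(V(H))$. Lemma~\ref{lem:growing}, applied with the costs $g'$, gives a set $S$ with
\[
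g'(S)\le\frac{8\lambda}{r}\,g(V(H))=8\lambda k\theta .
\]
If $S$ is a balanced separator, return $Z=\{v\in S:g(v)>\theta\}$ and $X=S\setminus Z$. Then $X$ satisfies the required bound and $|Z|\le8\lambda k$. Otherwise one of the spanning trees, say $T_i$, has more than $2N/3$ nodes. Let $Na_i(v)$ be the number of nodes in the subtree of $T_i$ rooted at $v$, with $a_i(v)=0$ outside $T_i$. Add $a_i(v)$ to $b(v)$ for every $v$ and start the next round.

We claim that all $R$ rounds can fail only if $k\le k_0$. The lemma then follows by trying $k=2,4,8,\dots$, which succeeds for some $k\le2k_0$. So suppose that all rounds fail.

We first bound the loads. Let $P_i(u)$ be the path in $T_i$ from the root to $u$. Its length is at most $r$, so it has at most $r$ nodes, and $\psi(P_i(u))\le\Psi/k$ in round $i$. Therefore
\[
\sum_v\psi(v)a_i(v)=\frac1N\sum_{u\in T_i}\psi(P_i(u))\le\frac\Psi k .
\]
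Consider $\Phi=\sum_v2^{b(v)}$. We have $\psi(v)\le2^{b(v)}\le2\psi(v)$, and $2^a\le1+a$ for $a\in[0,1]$. Hence one round increases $\Phi$ by at most $2\Psi/k\le2\Phi/k$. At the end, $\Phi\le ne^{4\lambda}\le2^{7\lambda}$, so that
\begin{equation}\label{eq:load}
\sum_{i=1}^Ra_i(v)\le7\lambda\qquad\text{for all }v .
\end{equation}

Next, let $F$ be a cubic graph on $\{1,\dots,R\}$ with $\tw(F)\ge c_0R$. For each edge $e=\{i,j\}$ of $F$, choose $u_e$ independently and uniformly among the more than $N/3$ nodes common to $T_i$ and $T_j$. Put $W_e=P_i(u_e)\cup P_j(u_e)$. A node $v$ lies in $W_e$ with probability at most $3a_i(v)+3a_j(v)$. By \eqref{eq:load}, the number $\nu(v)$ of edges $e$ with $v\in W_e$ has mean at most $63\lambda$. It is a sum of independent indicators, so $\E[2^{\nu(v)}]\le e^{63\lambda}\le2^{91\lambda}$. By Markov's inequality, $\nu(v)\ge93\lambda$ has probability at most $4^{-\lambda}<1/n$. We may thus fix the $u_e$ so that $\nu(v)\le93\lambda$ for all $v$.

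Let $H'$ be the union of all $W_e$, a subgraph with at most $3rR$ nodes, and let $Q_i=\bigcup_{e\ni i}W_e$. Each $Q_i$ is connected, $Q_i$ meets $Q_j$ whenever $\{i,j\}$ is an edge of $F$, and a node lies in at most $186\lambda$ of the $Q_i$. In a tree decomposition of $H'$, replace each bag by the set of all $i$ such that $Q_i$ meets it. The result is a tree decomposition of $F$. Hence
\[
c_0R\le186\lambda\,(\tw(H')+1)\le372\,c\lambda\,(3rR)^{1-1/D}.
\]
With $R=2k\lambda$, this is the inequality $k\le k_0$.
\end{proof}

We obtain a cover by applying Lemma~\ref{lem:separator} recursively and making deleted nodes more expensive, as in the multiplicative weights method \cite{AHK}.

\begin{proposition}\label{prop:cover}
For every $s\ge1$, a $(c,D)$-separable graph $G$ with $n$ nodes has an $s$-cover with $h=2\lambda$, $K=2s\lambda+1$ and size $\O((s\lambda^3)^D)$. It can be computed deterministically, without knowing $c$ or $D$, in $\O(ns\lambda^2(s\lambda^3)^D)$ operations.
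\end{proposition}

\begin{proof}
Put $r=120s\lambda^2$, so that $k_0=\O((s\lambda^3)^{D-1})$, and start with $g\equiv1$. For $j=1,\dots,K$, proceed as follows. Apply Lemma~\ref{lem:separator} to $G$, then to each component that remains, and so on until no node is left. The recursion has at most $1+\log_{3/2}n\le3\lambda$ levels. The graphs treated on one level are disjoint and not joined by edges. The union $X_j$ of all sets $X$ obtained in the recursion therefore satisfies
\[
g(X_j)\le3\lambda\cdot\frac{8\lambda}r\,g(V)=\frac{g(V)}{5s}.
\]
Every other node lies in exactly one of the sets $Z$. Reserve a block of at most $16\lambda k_0$ consecutive colors for each level, with earlier levels first, and give the nodes of each $Z$ distinct colors from the block of its level. Two nodes of the same color lie in different graphs of the same level. They are thus disconnected once $X_j$ and all earlier blocks are removed, and we have a ranking of $G-X_j$. Finally, double $g(v)$ for all $v\in X_j$.

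Since $K\le3s\lambda$, at the end we have $g(V)\le n(1+1/(5s))^K\le2^\lambda e^{3\lambda/5}\le4^\lambda$. No cost was therefore doubled more than $2\lambda$ times, so $h=2\lambda$ is admissible, and $K>sh$. The size is at most $K\cdot3\lambda\cdot16\lambda k_0=\O((s\lambda^3)^D)$. The number of operations is $\O(K\cdot\lambda\cdot k_0\lambda r|G|)$, where $|G|=\O(n)$.
\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:main}
Let $A\in\R^{n\times n}$ have a $(c,D)$-separable graph, let $d\ge1$, and put $\mu=(d\lambda^3)^D$. There is a deterministic method with the following properties.
\begin{enumerate}
\item It uses $\O(\mu)$ probing vectors, which are computed from $\graph(A)$ and $d$ alone in $\O(n\mu d\lambda^2)$ operations.
\item It performs $2d$ products with $A$ or $A^T$ per vector, and $\O(n\mu d)$ operations in total in this phase.
\item Afterwards it returns $[p(A)]_{uv}$ exactly in $\O(\mu d^2)$ operations, for any nodes $u,v$ and any polynomial $p$ of degree at most $d$.
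\end{enumerate}
In particular, the diagonal and the trace of $p(A)$ take $\O(n\mu d(d+\lambda^2))$ operations.
\end{theorem}

\begin{proof}
Use Proposition~\ref{prop:cover} with $s=d+1$. Compute \eqref{eq:weights} and \eqref{eq:krylov}. One graph search per color determines $w_{j\ell}(u)$ for all $u$ for which it exists. Then $(j,\ell)\in J(u,v)$ if and only if $w_{j\ell}(u)$ and $w_{j\ell}(v)$ exist and coincide. Each of the $\O(\mu)$ terms of \eqref{eq:formula} is evaluated modulo $z^{d+1}$ in $\O(d^2)$ operations, and Theorem~\ref{thm:exact} yields $[A^k]_{uv}$ for all $k\le d$.
\end{proof}

\begin{remark}\label{rem:bits}
The operation counts do not rely on excessively long numbers. Let $A$ have integer entries with at most $b$ bits. Replace $Y_j$ by $K!\,Y_j$, an integer matrix with entries of modulus at most $K^{2K}$. This multiplies the coefficient of $z^k$ in \eqref{eq:formula} by $(K!)^{k+1}$. The coefficients of $z^k$ in \eqref{eq:krylov} are now integers of modulus at most $\Theta^k$, where $\Theta=n2^bK^{2K}$. Those of the reciprocals of the denominators are integers of modulus at most $(2\Theta)^k$, by induction on $k$. All numbers thus have $\O(d(b+K\log K))$ bits, where $K=\O(d\lambda)$. The construction of the cover needs only rational numbers with $\O(\log(nd))$ bits.
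\end{remark}

\begin{remark}
The power $s^D$ in Proposition~\ref{prop:cover} is optimal for integer $D$. Take an $s$-cover of a large $D$-dimensional lattice, and a subcube $H$ of side $Cs$ with $N$ nodes. Since $\tw(H)=\Omega(N^{1-1/D})$, a large constant $C$ ensures $\tw(H)\ge4N/s$. At least $K/2>s/2$ of the sets $X_j$ contain at most $2N/s$ nodes of $H$. For each of them, $\tw(H-X_j)\ge2N/s$, and a ranking needs more colors than the treewidth \cite{Sparsity}. Hence the size of the cover is at least $N=\Omega(s^D)$.
\end{remark}

\subsection{Error bounds for general functions}
Theorem~\ref{thm:main} carries over to other functions by polynomial approximation.

\begin{corollary}\label{cor:functions}
Let $A$ be symmetric with a $(c,D)$-separable graph and spectrum in $[a,b]$.
\begin{enumerate}
\item Let $f$ be analytic in a neighborhood of $[a,b]$ and let $\varepsilon\in(0,1)$. The trace and the diagonal of $f(A)$ can be computed deterministically with absolute error $\varepsilon$ in $\O(n\log^{4D+3}(n/\varepsilon))$ operations. Any further entry then takes $\O(\log^{4D+2}(n/\varepsilon))$ operations. The constants also depend on $f$ and $[a,b]$.
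\item Let $f$ be arbitrary, and let $p$ have degree at most $d$ with $|f-p|\le E$ on $[a,b]$. If $\vec r_1,\dots,\vec r_N$ are independent Rademacher vectors, then
\begin{equation}\label{eq:corrected}
\trace(p(A))+\frac1N\sum_{i=1}^N\vec r_i^T\big(f(A)-p(A)\big)\vec r_i
\end{equation}
is an unbiased estimator of $\trace(f(A))$ with variance at most $2nE^2/N$. It requires $N$ quadratic forms in addition to the work in Theorem~\ref{thm:main}.
\end{enumerate}
\end{corollary}

\begin{proof}
For (1), Chebyshev interpolation of degree $d=\O(\log(n/\varepsilon))$ gives a polynomial with $\|f(A)-p(A)\|_2\le\varepsilon/n$, to which we apply Theorem~\ref{thm:main}. For (2), formula \eqref{eq:variance} with a single color bounds the variance by $2\|f(A)-p(A)\|_F^2/N$.
\end{proof}

Part (1) applies to the example of Proposition~\ref{prop:tree}, where stochastic probing needs a power of $1/\varepsilon$ vectors. The correction in \eqref{eq:corrected} is a standard control variate, used for instance in \cite{RSV}. With it, the error of order $\sqrt n\,E$, which \cite{FRS} obtains from a distance-$d$ coloring and a sign condition, is available on all separable graphs with a number of vectors polynomial in $d$ and $\log n$.

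\subsection{A well-conditioned variant}\label{subsec:stable}
The weights in \eqref{eq:weights} are large and alternate in sign. For inverses and log-determinants, a larger cover allows us to replace them by a plain average of well-conditioned problems. Note that a positive definite matrix with condition number $1/\gamma$ is a multiple of some $I-T$ with $\|T\|_2\le1-\gamma$.

\begin{proposition}\label{prop:stable}
Let $T\in\R^{n\times n}$ satisfy $\|T\|_2\le1-\gamma$ with $0<\gamma\le1$. Put $q=e^{-\gamma/2}$, $\eta=\gamma/(8\lambda)$ and $\rho=\lceil\eta^{-1}\ln(1/\eta)\rceil$. Given a $\rho(d+1)$-cover of $\graph(T)$ with $h=2\lambda$, there are complex diagonal matrices $Y_j$, vanishing on $X_j$, with $\|Y_j\|_2\le2$, $\|Y_jT\|_2\le q$ and
\begin{align*}
\Big\|(I-T)^{-1}-\frac1K\sum_{j=1}^K(I-Y_jT)^{-1}Y_j\Big\|_2&\le\frac{3q^{d+1}}{1-q},\\
\Big|\ln\det(I-T)-\frac1K\sum_{j=1}^K\ln|\det(I-Y_jT)|\,\Big|&\le\frac{2nq^{d+1}}{1-q}.
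\end{align*}
\end{proposition}

\begin{proof}
Apply Lemma~\ref{lem:interpolation} with the $K$th roots of unity, for which $\omega_j=1/K$, and with the polynomial
\[
\varphi(\zeta)=(1-\zeta)\,\frac{1-(\beta\zeta)^\rho}{1-\beta\zeta},\qquad\beta=1-\eta .
\]
For $|\zeta|=1$ we have $|1-\beta\zeta|^2=\eta^2+\beta|1-\zeta|^2$, and hence $|1-\zeta|/|1-\beta\zeta|\le2/(1+\beta)\le1+\eta$. Since $\beta^\rho\le\eta$, it follows that $|\varphi(\zeta)|\le e^{2\eta}$. Thus $\|Y_j\|_2\le e^{2\eta h}=e^{\gamma/2}$ and $\|Y_jT\|_2\le q$. Expand the inverses in Neumann series, and use $\ln|\det(I-Z)|=-\operatorname{Re}\sum_{k\ge1}\trace(Z^k)/k$ for $\|Z\|_2<1$. The terms with $k\le d$ cancel by \eqref{eq:interpolation}. Each remaining term is bounded by $3q^k$ and by $2nq^k$, respectively.
\end{proof}

Each summand is obtained from Lemma~\ref{lem:ranking} with $M=[I-Y_jT]_{V\setminus X_j}$. All linear systems that arise there have condition number at most $(1+q)/(1-q)\le5/\gamma$. All denominators in \eqref{eq:ranking} have real part at least $1/2$, because the Hermitian part of $(I-Z)^{-1}$ is at least $I/2$ when $\|Z\|_2<1$.

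\section{Necessity of small separators}\label{sec:lower}
We now ask whether any algorithm can reach a larger family of graphs. Let $\class$ be a class of graphs that is closed under taking subgraphs, and define
\[
\dim\class=\inf\{D>1:\text{for some $c$, all graphs in $\class$ are $(c,D)$-separable}\}\in[1,\infty].
\]
Consider the problem of computing $\trace(A^d)$ for a given $d\ge1$ and a symmetric matrix $A$ with entries in $\{0,\dots,d\}$ and $\graph(A)\in\class$. Let $a(\class)\in[0,\infty]$ be the infimum of all $a\ge0$ for which some algorithm solves this problem in time $n^{1+o(1)}d^a$. Algorithms in this section run on a random access machine with words of logarithmic length. They may be randomized, with success probability $2/3$.

Superlinear lower bounds for such problems currently require a complexity assumption. We use the following one.

\begin{hypothesis}\label{hyp:triangle}
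There is a $\delta\in(0,1]$ such that no algorithm decides, for infinitely many $N$, whether a graph with at most $N$ edges contains a triangle in time $N^{1+\delta}$. This holds even if the algorithm receives an advice string of length at most $N^{1+\delta}$ that depends only on $N$.
\end{hypothesis}

This is the triangle conjecture of Abboud and Vassilevska Williams \cite{AVW}, strengthened to allow advice and to concern all large $N$. We use the stronger form because an arbitrary class need not be computable, nor contain difficult graphs of every size. For comparison, the classical algorithm of \cite{AYZ} has exponent $4/3$ even if the exponent of matrix multiplication is $2$.

\begin{theorem}\label{thm:dichotomy}
Every subgraph-closed class satisfies $a(\class)\le\dim\class+6$. Under Hypothesis~\ref{hyp:triangle},
\begin{equation}\label{eq:lower}
a(\class)\ge\delta\dim\class-9,
\end{equation}
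and the following statements are equivalent.
\begin{enumerate}
\item The class has strongly sublinear separators, that is, $\dim\class<\infty$.
\item The problem above can be solved in time $n^{1+o(1)}d^{\O(1)}$.
\item For symmetric $M$ with $\graph(M)\in\class$, spectrum in $[\frac12,\frac32]$ and entries in $2^{-b}\mathbb Z$, the number $\trace(M^{-1})$ can be computed with error $2^{-b}$ in time $n^{1+o(1)}b^{\O(1)}$.
\end{enumerate}
\end{theorem}

We follow the strategy of Marx \cite{Marx} and embed a hard instance into a graph of large treewidth. In our setting the embedding must be found in nearly linear time, and its overlaps must be resolved although each node carries only one row of the matrix. We use three known results.
\begin{itemize}
\item[(R1)] A graph of treewidth $t$ has a subgraph of maximum degree at most $3$ and treewidth $\Omega(t/\log^{\O(1)}t)$ \cite{ChekuriChuzhoy}.
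\item[(R2)] Let $H$ have bounded degree, and let at least $\alpha|S|$ edges leave every set $S$ with $|S|\le|V(H)|/2$. Then the edges of any graph of bounded degree on $V(H)$ can be replaced by paths in $H$ with the same ends, such that the length of each path and the number of paths through each node are $\O(\alpha^{-1}\log|V(H)|)$ \cite{LeightonRao}.
\item[(R3)] For $N$ a power of two, the Bene\v{s} network has $N$ inputs, $N$ outputs, $\O(N\log N)$ nodes and bounded degree. Any bijection from inputs to outputs is realized by node-disjoint paths of length $\O(\log N)$, which can be found in time $\O(N\log N)$ \cite[Section~3.2]{Leighton}.
\end{itemize}
Below, $\Ot$ hides powers of $\log n$.

\begin{lemma}\label{lem:routing}
Fix $0<\epsilon<1$, and let $G$ have $n$ nodes and $\tw(G)\ge n^{1-\epsilon}$, with $n$ large. There are a connected subgraph $H$ of maximum degree at most $3$, a set of $N\ge n^{1-\epsilon-o(1)}$ terminals in $H$, and a table of size $\Ot(n^{1+\epsilon})$ with the following property. Given the table and a graph of maximum degree at most $6$ on the terminals, one can replace its edges by walks in $H$ in time $\Ot(n^{1+\epsilon})$, such that each walk has length $\Ot(n^\epsilon)$ and each node lies on $\Ot(n^\epsilon)$ walks.
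\end{lemma}

\begin{proof}
Let $G'$ be the subgraph given by (R1), let $\tau=\tw(G')$, and put $\alpha=\tau/(2n\lambda)$. Then $\alpha^{-1}=\Ot(n^\epsilon)$. As long as some component contains a set $S$ of at most half its nodes with fewer than $\alpha|S|$ outgoing edges, delete these edges. A node belongs to $S$ at most $\lambda$ times, so at most $\tau/2$ edges are deleted. The treewidth thus stays at least $\tau/2$. Hence some final component $H$ has more than $\tau/2$ nodes, and it satisfies the assumption of (R2).

Take the largest Bene\v{s} network with at most $|V(H)|$ nodes, and identify its $i$th input and $i$th output to form the $i$th terminal. Place its nodes on distinct nodes of $H$, and let the table consist of $H$ and the paths that (R2) assigns to the edges of the network. A graph of maximum degree $6$ splits greedily into $11$ matchings. Extend each matching to a permutation, route it by (R3), and replace the edges of the network by their paths from the table.
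\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dichotomy}]
For $D>\dim\class$, Theorem~\ref{thm:main} and Remark~\ref{rem:bits} give an algorithm with $n^{1+o(1)}d^{D+2}$ operations on integers with $n^{o(1)}d^{2+o(1)}$ bits. Schoolbook arithmetic yields $a(\class)\le\dim\class+6$.

To prove \eqref{eq:lower}, we may assume $\dim\class>9$. Suppose that time $n^{1+o(1)}d^a$ is achievable, and fix $\epsilon$ with $1/\dim\class<\epsilon<1/9$. Then $\class$ contains arbitrarily large graphs with $n$ nodes and treewidth at least $n^{1-\epsilon}$. For each of them, Lemma~\ref{lem:routing} gives a number $N$ and a table, which is our advice for this $N$.

\emph{Embedding.} Let $F$ be a graph with at most $N$ edges and no isolated nodes. Give each edge $e$ of $F$ its own terminal $t_e$. For each node $u$ of $F$, arrange the terminals of the edges at $u$ as the nodes of a balanced binary tree. The union of these trees has maximum degree at most $6$, and we route it in $H$. Let $S_u$ consist of the terminals of the tree of $u$ and all nodes on its walks. There is an integer $L=\Ot(n^\epsilon)$ such that each node of $H$ lies in at most $L$ of the sets $S_u$, and any two terminals of the tree of $u$ are joined by a path in $H[S_u]$ with at most $L$ nodes.

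\emph{First test.} For every edge of $H$, list the nodes $u$ for which $S_u$ contains one of its ends, and check whether three of them form a triangle in $F$. This takes time $\Ot(nL^3)$.

\emph{Second test.} Order the nodes of $F$ uniformly at random. Label each node $x$ of $H$ by the first $u$ with $x\in S_u$, if there is one. Let $A_0$ be the adjacency matrix of the edges of $H$ whose ends carry the same label, and let $A_1$ be that of the edges whose ends carry labels adjacent in $F$. With $d=3L$, check whether the coefficient of $\xi^3$ in
\begin{equation}\label{eq:test}
\trace\big((I+A_0+\xi A_1)^d\big)
\end{equation}
is positive. This is the case exactly if some closed walk of length at most $d$ takes three steps in $A_1$ and all other steps in $A_0$. The labels along such a walk form a triangle in $F$. Thus neither test accepts a triangle-free graph.

\emph{Success probability.} Let $u_1,u_2,u_3$ be a triangle, and suppose that the first test rejects. Let $P_i$ be a path in $H[S_{u_i}]$, with at most $L$ nodes, between the terminals of the two triangle edges at $u_i$. At most $3L^2$ nodes $u$ have a set $S_u$ that meets $P_1\cup P_2\cup P_3$. With probability at least $(3L^2)^{-3}$, the first three of them in the random order are $u_1,u_2,u_3$, in this order. In that event, $P_1$ has label $u_1$, the set $P_2\setminus P_1$ has label $u_2$, and $P_3\setminus(P_1\cup P_2)$ has label $u_3$.

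One end of $P_3$ lies on $P_2$ and the other on $P_1$. Take a shortest subpath of $P_3$ from a node $x\in P_2$ to a node $y\in P_1$. If $x$ and $y$ were equal or adjacent, the first test would have accepted. So the subpath has interior nodes. By minimality, these lie outside $P_1\cup P_2$, and $x\notin P_1$. Now walk from $y$ to $x$ along the subpath, follow $P_2$ towards $t_{\{u_1,u_2\}}$ until it first meets $P_1$, and return to $y$ along $P_1$. This closed walk has length at most $3L$ and changes its label exactly three times, so the second test accepts.

\emph{Running time.} We repeat the second test $\O(L^6)$ times. Each time, we evaluate \eqref{eq:test} at $\xi=0,\dots,d$ with the assumed algorithm, taking the majority of $\O(\log n)$ runs. These matrices are admissible, since their graphs are subgraphs of $H\in\class$. The interpolation takes time $\Ot(d^4)\le\Ot(n)$. We thus detect triangles in time
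\[
n^{1+(a+7)\epsilon+o(1)}\le N^{(1+(a+7)\epsilon)/(1-\epsilon)+o(1)},
\]
which also bounds the length of the advice. Hypothesis~\ref{hyp:triangle} forces $1+(a+7)\epsilon\ge(1+\delta)(1-\epsilon)$, and so $a\ge\delta/\epsilon-9$. Letting $\epsilon$ decrease to $1/\dim\class$ proves \eqref{eq:lower}. Hence (1) and (2) are equivalent.

Statement (1) implies (3) by Theorem~\ref{thm:main} and Remark~\ref{rem:bits}, applied to the integer matrix $2^b(I-M)$ and the Neumann series of degree $b+\lambda+1$. Finally, assume (3), and let $A$ and $d$ be as in (2). Let $Q$ be the least power of two with $Q\ge8n(nd)^{d+1}$, and put $M=I-A/Q$. Since $\|A\|_2\le nd$,
\[
0\le Q^d\trace(M^{-1})-\sum_{k=0}^dQ^{d-k}\trace(A^k)\le\frac14 .
\]
An approximation with $b=d\log_2Q+3=\O(d^2\log(nd))$ therefore determines the integer sum by rounding. Its residue modulo $Q$ is $\trace(A^d)$, which gives (2).
\end{proof}

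\section{Other techniques that exploit the graph}\label{sec:other}
Nested dissection \cite{LRT} and selected inversion \cite{SelInv} use the same separator assumption, and their cost does not depend on the conditioning of $A$. With ordinary arithmetic they need $\O(n^{3/2})$ operations for $D=2$ and $\O(n^2)$ operations for $D=3$. Theorem~\ref{thm:main} replaces the excess power of $n$ by powers of $d$ and $\log n$. For the inverse of a positive definite matrix, these are powers of the condition number and of $\log(n/\varepsilon)$.

The global Lanczos method of Rinelli, Simunec and Vermeiren \cite{RSV} avoids colorings, but it stores polynomials in $A$ as sparse matrices. As its authors note, it is therefore again suited to slowly growing neighborhoods. Incomplete selected inversion \cite{Etter} instead discards fill-in of high level. Its cost depends on finding an ordering with little fill-in up to a given level, which is measured by the strong coloring numbers of the graph. Good orderings exist for minor-free graphs \cite{vdH}; see also \cite{StrongCol} for recent work on these numbers. Theorem~\ref{thm:main} needs no ordering as input and is not limited to selected entries.

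For planar graphs, Baker's technique \cite{Baker} gives disjoint sets $X_j$, namely the layers of a breadth-first search taken modulo $s+1$. This yields an $s$-cover of size $\O(s^2\log n)$, and Eppstein \cite{Eppstein} used such layers to count small subgraphs in linear time. Disjoint sets do not suffice in general, not even for the three-dimensional lattice \cite{Dvorak}, and Lemma~\ref{lem:interpolation} is what permits exact computation with overlapping ones. For general $(c,D)$-separable graphs, \cite[Corollary~8]{Dvorak} constructs in polynomial time a distribution on up to $n$ sets, such that each node is deleted with probability at most $1/s$ and the remaining treewidth is $\O((s\log^2n)^{4D})$. Proposition~\ref{prop:cover} uses $\O(s\log n)$ sets, lowers the exponent of $s$ for each set from $4D$ to $D-1$, and takes nearly linear time.

\section{Conclusions \& Outlook}\label{sec:conclusions}
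A graph with the separators of a $D$-dimensional lattice can be probed with the same number of vectors as that lattice, up to logarithmic factors, whatever the growth of its neighborhoods. Under Hypothesis~\ref{hyp:triangle}, strongly sublinear separators characterize the subgraph-closed classes on which traces can be computed to high accuracy in nearly linear time. The upper bounds are unconditional.

These are complexity results. We have not optimized the constants, which are large, and we report no numerical experiments. Proposition~\ref{prop:stable} bounds condition numbers but is not a full rounding error analysis. Since Theorem~\ref{thm:exact} holds for every cover, one could build the covers with heuristic graph partitioners and retain exactness. It would also be of interest to close the gap between the slopes $\delta$ and $1$ in Theorem~\ref{thm:dichotomy}.

\end{document}
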